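\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\upshape(\roman*)}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}

\begin{document}

\title[A Dirichlet space without the sector condition]{Dynkin games and a Dirichlet space without the sector condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Consider a Hunt process with an excessive Radon measure and a positive discount rate. We define the energy of a function $u$ through the Dynkin games with payoffs $u\pm\lambda$, $\lambda>0$. For a symmetric process this energy is exactly the Dirichlet form. Without symmetry or a sector condition, it is still the square of a Banach norm, the price of a game with ordered payoffs of finite energy is the unique function of least energy between the payoffs, and the Riesz representation theorem holds as an isometry. For conservative Hunt processes in weak duality, the space of functions of finite energy is reflexive if and only if Hunt's hypothesis (H) holds. For non-symmetric Dirichlet forms, we prove comparison inequalities whose exponents depend on the angle of the sector, and show that the two energies need not be equivalent.
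\end{abstract}

\maketitle

\section{Introduction}\label{sec1}

A Dynkin game \cite{D} is a zero-sum game in which each of two players chooses a time to stop a process. For symmetric Markov processes, Nagai \cite{N} solved the one-player problem by means of Dirichlet forms, and Zabczyk \cite{Z} and Fukushima and Menda \cite{FM} solved the game. Its price satisfies a variational inequality with two obstacles. Equivalently, it is the function of least energy between the two payoffs. Ooi and Uemura \cite{OU} extended the variational inequality to semi-Dirichlet forms; see also \cite{K}. This extension rests on the sector condition, and the inequality no longer says that the price minimizes the form. Yet the game has a value for far more general processes \cite{LM,EP}, such as space-time processes, which satisfy no sector condition.

We ask whether the price is still the function of least energy for such a process, and if so, for which energy. We answer this by using the games to define the energy.

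Let $X=(X_t,\bP_x)$ be a Hunt process on a locally compact separable metric space $E$, with Borel transition function $P_t$. Let $m$ be a Radon measure with $mP_t\le m$, and fix $\alpha>0$. These are our standing assumptions. Every Hunt process has such a measure after killing at an arbitrarily small constant rate, and this killing can be taken out of the discount.

We write $L^r=L^r(E;m)$, with norm $\|\cdot\|_r$, and $(f,f')=\int ff'\,dm$. Inequalities between functions hold $m$-a.e.\ unless stated otherwise. Both $P_t$ and its adjoint $\hat P_t$ are positive contraction semigroups on every $L^r$, strongly continuous for $r<\infty$. Put
\[
G:=\int_0^\infty e^{-\alpha t}P_t\,dt,\qquad A:=G^{-1},\qquad \cC:=G(L^1\cap L^\infty).
\]
A hat indicates the same object for $\hat P_t$. The form, with the discount included, is
\[
\cE(u,\varphi):=(u,\hat A\varphi),\qquad u\in L^1+L^\infty,\ \varphi\in\hat\cC .
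\]
The \emph{mass} of $z\in L^1+L^\infty$ is the total variation of $Az$, that is,
\[
V(z):=\sup\{\cE(z,\varphi):\varphi\in\hat\cC,\ |\varphi|\le1\}.
\]
Let $[g,h]$ be the set of real measurable functions $u$ with $g\le u\le h$. We call $(g,h)$ \emph{separable} if $[g,h]$ contains a function of finite mass. By Lemma \ref{mass} below, this is the separability condition of \cite{Z,OU} with finite mass in place of finite energy. For a real measurable function $u$ and $\lambda>0$, define
\begin{equation}\label{def}
\Pi_u(\lambda):=\inf\{V(z):z\in L^1,\ |u-z|\le\lambda\},\qquad
\cD(u):=2\int_0^\infty\Pi_u(\lambda)\,d\lambda,
\end{equation}
where $\inf\emptyset=\infty$. We call $\cD(u)$ the \emph{energy} of $u$, and put
\[
\cS:=\{u:\Pi_u(\lambda)<\infty\text{ for all }\lambda>0\},\qquad
\cY:=\{u:\cD(u)<\infty\}\subset\cS .
\]
For $u\in\cS$, the infimum in \eqref{def} turns out to be attained by the price of the game with payoffs $u-\lambda$ and $u+\lambda$.

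We also need exceptional sets. Let $\sigma_B:=\inf\{t>0:X_t\in B\}$. A nearly Borel set $B$ is \emph{$m$-polar} if $\bP_m(\sigma_B<\infty)=0$, and \emph{thin} if $\bP_x(\sigma_B=0)=0$ for all $x$. A set is \emph{semipolar} if it is covered by countably many thin sets. We write q.e.\ for ``outside an $m$-polar set''. \emph{Hunt's hypothesis} (H) states that every nearly Borel semipolar set is $m$-polar. A Borel set $N$ is \emph{inessential} if $m(N)=0$ and the process started outside $N$ never enters $N$. A nearly Borel function is \emph{q.e.\ finely continuous} if it is finite and finely continuous outside an inessential set. We shall see that every $u\in\cS$ has such a version $\tilde u$.

For stopping times $\tau,\sigma$, the expected payoff is
\[
J_x(\tau,\sigma):=\bE_x\big[e^{-\alpha\tau}h(X_\tau){\bf 1}_{\{\tau\le\sigma\}}+e^{-\alpha\sigma}g(X_\sigma){\bf 1}_{\{\sigma<\tau\}}\big].
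\]
All functions vanish at the cemetery and at time $\infty$. Our first result is a Dirichlet principle for the game.

\begin{theorem}\label{thm1}
Let $g\le h$ be measurable functions with values in $[-\infty,\infty]$ such that $[g,h]\cap\cS\ne\emptyset$.
\begin{enumerate}
\item There is a unique $v\in[g,h]$ with $\Pi_v(\lambda)\le\Pi_u(\lambda)$ for all $u\in[g,h]$ and $\lambda>0$. It satisfies
\begin{equation}\label{dirichlet}
\cD(v)+\frac\alpha2\|u-v\|_2^2\le\cD(u)\qquad\text{for all }u\in[g,h].
\end{equation}
\item Suppose that $g,h$ are q.e.\ finely continuous and that $|g|,|h|$ are bounded by a q.e.\ finite $\alpha$-excessive function. Then
\[
\tilde v(x)=\sup_\sigma\inf_\tau J_x(\tau,\sigma)=\inf_\tau\sup_\sigma J_x(\tau,\sigma)\qquad\text{for q.e. }x .
\]
These assumptions hold for the versions $\tilde g,\tilde h$ of any $g\le h$ in $\cS$.
\end{enumerate}
In particular, if $g,h\in\cY$, then the price of the game belongs to $\cY$ and is the unique minimizer of $\cD$ on $[g,h]$.
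\end{theorem}

The second result explains why we regard $\cY$ as the Dirichlet space of $X$. Part (ii) takes over the role of the sector condition and of the Lax--Milgram theorem, with constant one.

\begin{theorem}\label{thm2}
\begin{enumerate}
\item $\cY$ is a Banach space with norm $\cD^{1/2}$, and $\cC\subset\cY$. Moreover $\alpha\|u\|_2^2\le\cD(u)$ and $\cD(0\vee u\wedge1)\le\cD(u)$.
\item Let $\cY_0$ and $\hat\cY_0$ be the closures of $\cC$ in $\cY$ and of $\hat\cC$ in $\hat\cY$. Then $u\mapsto\cE(u,\cdot)$ is an isometry of $\cY$ onto the dual space of $\hat\cY_0$. Likewise $\hat\cY$ is the dual space of $\cY_0$.
\item If $X$ is $m$-symmetric, then $\cY$ is the domain $\cF$ of its Dirichlet form, and $\cD(u)=\|A^{1/2}u\|_2^2$ for all $u\in\cF$.
\end{enumerate}
\end{theorem}

A central step in \cite{OU} is to extract convergent averages from a bounded sequence of potentials. In $\cY$, weak compactness has an exact probabilistic meaning.

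\begin{theorem}\label{thm3}
Suppose that $\hat P_t$ is also given by a Hunt process $\hat X$ on $E$, and that $X$ and $\hat X$ are conservative. Then the following are equivalent.
\begin{enumerate}
\item $X$ satisfies Hunt's hypothesis {\rm(H)}.
\item $\cY=\cY_0$ and $\hat\cY=\hat\cY_0$.
\item $\cY$ is reflexive.
\end{enumerate}
The implication {\rm(iii)}$\Rightarrow${\rm(i)} holds under the standing assumptions alone.
\end{theorem}

Finally, suppose that $X$ is associated with a non-symmetric Dirichlet form on $L^2$ with domain $\cF$, in the sense of \cite{MR}. Then $\cE$ extends to $\cF\times\cF$, and for some $\theta\in[0,\pi/2)$,
\begin{equation}\label{angle}
|\cE(u,u')-\cE(u',u)|\le2\tan\theta\;\cE(u,u)^{1/2}\cE(u',u')^{1/2}.
\end{equation}
Set $\cE(u,u)=\infty$ for $u\notin\cF$. For $0<r<\infty$ define
\[
N_r(u):=\Big(\int_0^\infty\big(\lambda\Pi_u(\lambda)\big)^{r/2}\,\frac{d\lambda}\lambda\Big)^{1/r},
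\]
so that $\cD=2N_2^2$.

\begin{theorem}\label{thm4}
Let $X$ be associated with a non-symmetric Dirichlet form satisfying \eqref{angle}. If $\frac1r>\frac12+\frac\theta\pi$ and $0<\frac1{r'}<\frac12-\frac\theta\pi$, then there is $C=C(\theta,r,r')$ such that, for all real measurable $u$,
\begin{equation}\label{compare}
C^{-1}N_{r'}(u)\le\cE(u,u)^{1/2}\le CN_r(u).
\end{equation}
For each $\theta\in(0,\pi/2)$ there is a diffusion satisfying \eqref{angle} for which the second inequality fails, with any constant, whenever $\frac1r<\frac12+\frac\theta\pi$.
\end{theorem}

Thus $\cF\subset\cS$ for non-symmetric Dirichlet forms, and Theorem \ref{thm1} characterizes the price for all ordered payoffs in $\cF$. But $\cY$ may differ from $\cF$. Our results therefore complement the theorem of \cite{OU} and do not contain it.

Let us describe the closest earlier work. The existence of a value is known \cite{LM,EP}, and minimal pairs of supermartingales go back to Bismut \cite{B}. The point of Theorem \ref{thm1} is the minimum principle for the energy. Stannat's generalized Dirichlet forms \cite{St} go beyond the sector condition by adding an unbounded perturbation to a sectorial form. Variational formulas for non-reversible capacities \cite{GL,LMS} use a second function or a flow, whereas here a single function is varied. Silverstein \cite{Si} proved that the sector condition implies (H), and Fitzsimmons \cite{F} treated semi-Dirichlet forms. Theorem \ref{thm3} gives a functional analytic condition which is necessary as well as sufficient.

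Up to an equivalent norm, $\cY$ is the real interpolation space with parameters $(\frac12,2)$ between $L^\infty$ and the functions of finite mass. Theorem \ref{thm2}(iii) is therefore related to the theorem of Lions and Peetre on interpolation between a space and its dual \cite{LP}, and to the Parseval identity for one-homogeneous functionals \cite{BGM}. For uniform motion on the line, $\cY$ is a continuous analogue of a non-reflexive space of Pisier and Xu \cite{PX}. General interpolation theory gives duality only up to constants. The isometry in Theorem \ref{thm2} comes from the comparison principle for the game.

Sections \ref{sec2} to \ref{sec5} prove the four theorems in turn. Section \ref{sec6} contains examples.

\section{Proof of Theorem 1.1}\label{sec2}

Put
\[
R_n:=n(n+A)^{-1},\qquad A_n:=n(I-R_n)=AR_n .
\]
The operator $R_n$ is positive, has norm at most $n/(n+\alpha)$ on $L^1$ and $L^\infty$, and tends strongly to $I$ on $L^1$. If $z_n\to z$ weakly in $L^1$ and the $|z_n|$ have a common integrable bound, then dominated convergence gives
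\begin{equation}\label{limit}
(A_nz_n,\varphi)=(z_n,\hat R_n\hat A\varphi)\to\cE(z,\varphi),\qquad\varphi\in\hat\cC .
\end{equation}
Arguments that do not mention the paths of $X$ apply equally to $\hat P_t$.

\subsection{The separability condition}
Let $\cP$ be the cone of all $p\in L^1$ such that $V(p)<\infty$ and $A_np\ge0$ for every $n$. Its elements are non-negative, since $R_np=GA_np$, and they have $\alpha$-excessive versions. We always use these versions.

\begin{lemma}\label{mass}
\begin{enumerate}
\item $\alpha\|z\|_1\le V(z)$ for $z\in L^1+L^\infty$. For $z\in L^1$,
\[V(z)=\sup_n\|A_nz\|_1=\lim_n\|A_nz\|_1.\]
In particular $V(Gf)=\|f\|_1$ for $f\in L^1$.
\item $V$ is additive on $\cP$. If $p\in\cP$, $0\le p'\le p$ and $A_np'\ge0$ for all $n$, then $V(p')\le V(p)$.
\item If $V(z)<\infty$, then $z=p-q$ with $p,q\in\cP$ and $V(p)+V(q)=V(z)$.
\end{enumerate}
\end{lemma}

\begin{proof}
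(i) In the definition of $V$, take $\varphi=\alpha\hat Gf$ and $\varphi=\hat R_nf$, where $f\in L^1$ and $|f|\le1$. This gives $\alpha\|z\|_1\le V(z)$ and $\|A_nz\|_1\le V(z)$. By \eqref{limit}, $V(z)\le\liminf\|A_nz\|_1$.

(ii) If $A_np\ge0$, then $\|A_np\|_1=n(p,1-\hat R_n1)$, which is additive and increasing in $p$.

(iii) Let $p_n:=G(A_nz)^+$ and $q_n:=G(A_nz)^-$. For $k>n$ the resolvent equation gives $A_n=TA_k$, where $T:=\frac nkI+(1-\frac nk)R_n$. Hence $p_n\le Tp_k\le p_k$, and likewise $q_n\le q_k$. Both sequences are bounded in $L^1$, so they converge in $L^1$ to limits $p,q$ with $A_jp,A_jq\ge0$ for all $j$. We have $p-q=\lim R_nz=z$. Since $V$ is lower semicontinuous on $L^1$, we get $V(p)+V(q)\le\lim\|A_nz\|_1=V(z)$. The reverse inequality is the triangle inequality.
\end{proof}

\begin{proposition}\label{sep}
Let $(g,h)$ be separable. There is a unique $v=v(g,h)\in[g,h]\cap L^1$ such that
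\begin{equation}\label{minmass}
V(v)+\alpha\|z-v\|_1\le V(z)\qquad\text{for all }z\in[g,h]\cap L^1 .
\end{equation}
It is the limit in $L^1$ of the unique solutions $v_n\in L^1$ of
\begin{equation}\label{discrete}
v_n=(g\vee R_nv_n)\wedge h .
\end{equation}
If $(g',h')$ is also separable, $\delta\ge0$, $g\le g'+\delta$ and $h\le h'+\delta$, then
\begin{equation}\label{comparison}
v(g,h)\le v(g',h')+\delta .
\end{equation}
\end{proposition}

\begin{proof}
Take any $p,q\in\cP$ with $p-q\in[g,h]$. The map $z\mapsto(g\vee R_nz)\wedge h$ is a strict contraction of $L^1$ which preserves $[-q,p]$. So \eqref{discrete} has a unique solution, and $-q\le v_n\le p$.

We have $A_nv_n\ge0$ on $\{v_n<h\}$ and $A_nv_n\le0$ on $\{v_n>g\}$. Given $z\in[g,h]\cap L^1$, let $\eta$ be the sign of $z-v_n$ where $z\ne v_n$, and the sign of $A_nv_n$ elsewhere. Then $\eta A_nv_n=|A_nv_n|$, and therefore
\[
|A_nz|\ge\eta A_nz\ge|A_nv_n|+n\big(|z-v_n|-R_n|z-v_n|\big).
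\]
Integration yields
\begin{equation}\label{kato}
\|A_nv_n\|_1+\frac{n\alpha}{n+\alpha}\|z-v_n\|_1\le V(z).
\end{equation}

The interval $[-q,p]$ is weakly compact in $L^1$. Let $v\in[g,h]$ be the weak limit of a subsequence of $(v_n)$. Along this subsequence, $V(v)\le\liminf\|A_nv_n\|_1$ by \eqref{limit}, so \eqref{kato} implies \eqref{minmass}. In particular $V(v)<\infty$. Taking $z=v$ in \eqref{kato} shows that the subsequence converges in norm. Since \eqref{minmass} determines $v$, the whole sequence converges.

Iterating the two contractions from $0$ and using $R_n1\le1$, we obtain $v_n\le v_n'+\delta$. This proves \eqref{comparison}.
\end{proof}

For $u\in\cS$ and $\lambda>0$, put $u_\lambda:=v(u-\lambda,u+\lambda)$. Then
\begin{equation}\label{flow}
V(u_\lambda)=\Pi_u(\lambda),\qquad|u_\lambda-u_\mu|\le|\lambda-\mu|,\qquad(u_\lambda)_\mu=u_{\lambda+\mu}.
\end{equation}
The second relation is \eqref{comparison}. For the third, note that $u_{\lambda+\mu}$ lies in $[u_\lambda-\mu,u_\lambda+\mu]$ and minimizes $V$ on a larger interval.

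\subsection{General cases}
We use the following standard facts; see \cite{BG} and \cite[\S6]{GS}. Every $m$-polar set lies in an inessential set. An $\alpha$-excessive function which is finite a.e.\ is q.e.\ finely continuous. An inequality between q.e.\ finely continuous functions which holds a.e.\ holds q.e.

Let $u\in\cS$. By Lemma \ref{mass}, each $u_{1/k}$ has a q.e.\ finely continuous version. By \eqref{flow}, these versions converge uniformly outside an inessential set, and their limit is $\tilde u$. Writing $u_\lambda=p-q$ as in Lemma \ref{mass}, we find an $\alpha$-excessive function $s=p+q$ such that
\begin{equation}\label{dominate}
|\tilde u|\le\lambda+s\quad\text{q.e.},\qquad\alpha\|s\|_1\le\Pi_u(\lambda)\le\frac{\cD(u)}{2\lambda}.
\end{equation}
The last inequality holds because $\Pi_u$ is non-increasing. This also proves the last sentence of Theorem \ref{thm1}(ii).

\begin{proof}[Proof of Theorem \ref{thm1}]
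(i) The pair $(g-\lambda,h+\lambda)$ is separable for every $\lambda>0$. Let $v^\lambda:=v(g-\lambda,h+\lambda)$. By \eqref{comparison}, $|v^\lambda-v^\mu|\le|\lambda-\mu|$. As $\lambda\to0$, these functions converge uniformly to some $v\in[g,h]$, and $|v-v^\lambda|\le\lambda$. Since $[v-\lambda,v+\lambda]\subset[g-\lambda,h+\lambda]$, we have $\Pi_v(\lambda)=V(v^\lambda)<\infty$.

Let $u\in[g,h]$ and $z\in L^1$ with $|u-z|\le\lambda$. Then $z\in[g-\lambda,h+\lambda]$ and $|z-v^\lambda|\ge|u-v|-2\lambda$. So \eqref{minmass} gives
\[
\Pi_v(\lambda)+\alpha\big\|(|u-v|-2\lambda)^+\big\|_1\le\Pi_u(\lambda).
\]
This proves minimality and uniqueness. Integration in $\lambda$ gives \eqref{dirichlet}.

(ii) We adapt the usual construction of nearly optimal stopping times, as in \cite{LM}. Fix rational $\lambda>0$ and $\varepsilon\in(0,1)$, and write $v^\lambda=p-q$ as in Lemma \ref{mass}. We work outside an inessential set, off which $g,h,p,q,\tilde v$ are finite and finely continuous,
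\[
g-\lambda\le p-q\le h+\lambda,\qquad|\tilde v-(p-q)|\le\lambda .
\]
The set $B:=\{p-q<g-\lambda+\varepsilon p\}$ is finely open. Put
\[
H_Bp(x):=\bE_x[e^{-\alpha\sigma_B}p(X_{\sigma_B})],\qquad p':=(1-\varepsilon)p+\varepsilon H_Bp .
\]
Then $p'$ is $\alpha$-excessive and $p'\le p$. On $B$ we have $p'=p$, and outside $B$ we have $p'\ge(1-\varepsilon)p\ge q+g-\lambda$. Thus $p'-q\in[g-\lambda,h+\lambda]$. By Lemma \ref{mass},
\[V(p'-q)\le V(p)+V(q)=V(v^\lambda).\]
Now \eqref{minmass} forces $p'=p$, so $H_Bp=p$ q.e.

Let $\tau$ be any stopping time and put $\rho:=\tau\wedge\sigma_B$. Apply optional sampling to the non-negative supermartingales $e^{-\alpha t}p(X_t)$ and $e^{-\alpha t}q(X_t)$. At every point where $H_Bp=p$, we obtain
\[
(p-q)(x)\le\bE_x[e^{-\alpha\rho}(p-q)(X_\rho)].
\]
By right continuity, $p-q\le g+\varepsilon p$ at $X_{\sigma_B}$. Together with $p-q\le h+\lambda$, this gives
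\[
\tilde v(x)\le J_x(\tau,\sigma_B)+2\lambda+\varepsilon p(x)
\]
outside an exceptional set which does not depend on $\tau$. Letting $\varepsilon\to0$ and then $\lambda\to0$, we get $\tilde v\le\sup_\sigma\inf_\tau J$ q.e.

Exchange the roles of $p$ and $q$, and use $B':=\{p-q>h+\lambda-\varepsilon q\}$. The same argument gives $\tilde v(x)\ge J_x(\sigma_{B'},\sigma)-2\lambda-\varepsilon q(x)$ for all $\sigma$. Hence $\tilde v\ge\inf_\tau\sup_\sigma J$ q.e. Since $\sup\inf\le\inf\sup$, the theorem follows.
\end{proof}

\section{Proof of Theorem 1.2}\label{sec3}

Directly from the definition, for $c\ne0$,
\begin{equation}\label{subadd}
\Pi_{u+u'}(\lambda+\lambda')\le\Pi_u(\lambda)+\Pi_{u'}(\lambda'),\qquad\Pi_{cu}(|c|\lambda)=|c|\Pi_u(\lambda).
\end{equation}
Hence $\cD$ is convex and $\cD(cu)=c^2\cD(u)$. So $\cY$ is a linear space and $\cD^{1/2}$ is a seminorm on it.

\begin{lemma}\label{basic}
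\begin{enumerate}
\item $\alpha\|u\|_2^2\le\cD(u)$. For bounded $z$ of finite mass, $\cD(z)\le2\|z\|_\infty V(z)$. For $f\in L^1\cap L^\infty$, $\alpha\cD(Gf)\le\|f\|_2^2$.
\item If $u\in\cY$, then $u_\lambda\to u$ in $\cY$ as $\lambda\to0$, and $u_\lambda\to0$ in $\cY$ as $\lambda\to\infty$.
\item For $u\in L^1+L^\infty$,
\begin{equation}\label{dual}
\Pi_u(\lambda)=\sup\{\cE(u,\varphi)-\lambda\|\hat A\varphi\|_1:\varphi\in\hat\cC,\ |\varphi|\le1\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Integrate the following three bounds in $\lambda$:
\begin{gather*}
\Pi_u(\lambda)\ge\alpha\|(|u|-\lambda)^+\|_1,\qquad
\Pi_z(\lambda)\le V(z){\bf 1}_{\{\lambda<\|z\|_\infty\}},\\
\Pi_{Gf}(\lambda)\le\|(|f|-\alpha\lambda)^+\|_1 .
\end{gather*}
The first follows from Lemma \ref{mass}(i), and the second from the definition. The third follows by truncating $f$ at $\pm\alpha\lambda$.

(ii) By \eqref{flow}, $\cD(u_\lambda)=2\int_\lambda^\infty\Pi_u$. Also $\Pi_{u-u_\lambda}(\mu)$ vanishes for $\mu\ge\lambda$, and for $\mu<\lambda$ it is at most $V(u_\mu-u_\lambda)\le2\Pi_u(\mu)$. So $\cD(u-u_\lambda)\le4\int_0^\lambda\Pi_u$.

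(iii) Since functions of finite mass are integrable,
\[
\Pi_u(\lambda)=\inf_{\|w\|_\infty\le\lambda}\ \sup_{\varphi\in\hat\cC,\,|\varphi|\le1}(u-w,\hat A\varphi).
\]
The expression is affine in each variable and weak$^*$ continuous in $w$, which ranges over a weak$^*$ compact convex set. The minimax theorem gives \eqref{dual}.
\end{proof}

The next two propositions are the two halves of the isometry.

\begin{proposition}\label{schwarz}
For $u\in\cY$, $\varphi\in\hat\cY$ and all $n$,
\[
|(A_nu,\varphi)|\le\cD(u)^{1/2}\hat\cD(\varphi)^{1/2}.
\]
\end{proposition}

\begin{proof}
Let $\varphi_\lambda$ be defined like $u_\lambda$, but for the adjoint semigroup. Put $F(\lambda):=(A_nu_\lambda,\varphi_\lambda)$. For $0<\lambda<\mu$,
\[
F(\lambda)-F(\mu)=(A_nu_\lambda,\varphi_\lambda-\varphi_\mu)+(u_\lambda-u_\mu,\hat A_n\varphi_\mu).
\]
By \eqref{flow}, the absolute value of this is at most $(\mu-\lambda)(\Pi_u(\lambda)+\hat\Pi_\varphi(\mu))$. Summing over finer and finer partitions, we get
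\[|F(a)-F(b)|\le\int_a^b(\Pi_u+\hat\Pi_\varphi)\,d\lambda,\qquad 0<a<b.\]
Since $A_n$ is bounded on $L^2$, Lemma \ref{basic} shows that $F(0+)=(A_nu,\varphi)$ and $F(\infty)=0$. Thus $|(A_nu,\varphi)|\le\frac12(\cD(u)+\hat\cD(\varphi))$. Replace $(u,\varphi)$ by $(cu,\varphi/c)$ and optimize in $c>0$.
\end{proof}

\begin{proposition}\label{converse}
Let $u\in L^2$ and suppose that $|\cE(u,\varphi)|\le M\hat\cD(\varphi)^{1/2}$ for all $\varphi\in\hat\cC$. Then $\cD(u)\le M^2$.
\end{proposition}

\begin{proof}
Take finitely many functions that are admissible in \eqref{dual}, including $0$. Let $\omega(\lambda)$ be the maximum of $\cE(u,\varphi)-\lambda\|\hat A\varphi\|_1$ over them. Then $\omega$ is non-negative, convex and piecewise linear, and it vanishes for large $\lambda$. Choose a maximizer $\varphi^\lambda$ which is a step function of $\lambda$. Except at finitely many points,
\[
\|\hat A\varphi^\lambda\|_1=-\omega'(\lambda),\qquad\cE(u,\varphi^\lambda)=\omega(\lambda)-\lambda\omega'(\lambda).
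\]
Put $\Phi:=\int_0^\infty\varphi^\lambda d\lambda\in\hat\cC$ and $I:=2\int_0^\infty\omega\,d\lambda$. Integration by parts gives $\cE(u,\Phi)=I$.

The function $\int_\lambda^\infty\varphi^\mu d\mu$ differs from $\Phi$ by at most $\lambda$. Therefore
\[
\hat\Pi_\Phi(\lambda)\le\int_\lambda^\infty\|\hat A\varphi^\mu\|_1\,d\mu=\omega(\lambda),
\]
and so $\hat\cD(\Phi)\le I$. The assumption now yields $I\le MI^{1/2}$, that is, $I\le M^2$.

The supremum of a family of continuous functions on $(0,\infty)$ is the supremum of a countable subfamily. Hence $\Pi_u$ is an increasing limit of such functions $\omega$, and monotone convergence finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm2}]
We begin with (ii). By Proposition \ref{schwarz} and the convergence $\hat A_n\varphi\to\hat A\varphi$ in $L^2$ for $\varphi\in\hat\cC$, the functional $\cE(u,\cdot)$ has norm at most $\cD(u)^{1/2}$. Proposition \ref{converse} gives equality. Let $\ell$ be any bounded linear functional on $\hat\cY_0$. By Lemma \ref{basic}(i), the map $f\mapsto\ell(\hat Gf)$ is continuous for the $L^2$ norm. So there is $u\in L^2$ with $\ell=\cE(u,\cdot)$ on $\hat\cC$, and $u\in\cY$ by Proposition \ref{converse}.

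For (i), $\cY$ is complete because it is isometric to a dual space. In view of Lemma \ref{basic}, only the contraction property remains. If $z=p-q$ as in Lemma \ref{mass}(iii), then
\[
z\vee0=p-p\wedge q,\qquad z\wedge1=p\wedge(q+1)-q .
\]
By Lemma \ref{mass}(ii), neither operation increases $V$. Neither increases uniform distances, so neither increases $\Pi_u(\lambda)$.

For (iii), the spectral theorem shows that $(A_nu,u)$ increases to $\|A^{1/2}u\|_2^2$ for $u\in\cF$, and to $\infty$ for $u\in L^2\setminus\cF$. Since $\hat\cD=\cD$, Proposition \ref{schwarz} gives $\cY\subset\cF$ and $\|A^{1/2}u\|_2^2\le\cD(u)$. For $u\in\cF$ and $\varphi\in\cC$ it follows that
\[
|\cE(u,\var.{}phi)|
\]
\end{proof}
\end{document}

That copy broke off in the proof of Theorem 1.2. The text below replaces everything from the paragraph beginning "For (iii)" onward.

For (iii), the spectral theorem shows that $(A_nu,u)$ increases to $\|A^{1/2}u\|_2^2$ for $u\in\cF$, and to $\infty$ for $u\in L^2\setminus\cF$. Since $\hat\cD=\cD$, Proposition \ref{schwarz} gives $\cY\subset\cF$ and $\|A^{1/2}u\|_2^2\le\cD(u)$. For $u\in\cF$ and $\varphi\in\cC$ it follows that
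\[
|\cE(u,\varphi)|\le\|A^{1/2}u\|_2\|A^{1/2}\varphi\|_2\le\|A^{1/2}u\|_2\,\cD(\varphi)^{1/2}.
\]
Proposition \ref{converse} gives $\cD(u)\le\|A^{1/2}u\|_2^2$.
\end{proof}

\section{Proof of Theorem 1.3}\label{sec4}

We first reduce to bounded excessive functions. The first step of the following proof is a case of Mokobodzki's theorem on reduced functions.

\begin{lemma}\label{dense}
Differences of bounded elements of $\cP$ are dense in $\cY$.
\end{lemma}

\begin{proof}
Let $p\in\cP$, and let $v_n$ solve \eqref{discrete} for the pair $(p-\lambda,p+\lambda)$. Then $0\le v_n\le p$, so $v_n=(p-\lambda)\vee R_nv_n$. In particular $p_\lambda=v(p-\lambda,+\infty)$ and $A_nv_n\ge0$. Where $A_nv_n>0$, we have $v_n=p-\lambda$ and $R_nv_n\ge R_np-\lambda$. Hence $0\le A_nv_n\le A_np$. Apply \eqref{limit} with $\varphi=\hat R_kf$, where $0\le f\in L^1\cap L^\infty$. We obtain $0\le A_kp_\lambda\le A_kp$. Thus $p_\lambda$ and $p-p_\lambda$ belong to $\cP$, and the latter is bounded by $\lambda$.

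For $\lambda<\mu$ we have $p_\mu=(p_\lambda)_{\mu-\lambda}$. So $p_\lambda-p_\mu\in\cP$, and
\[V(p_\lambda-p_\mu)=V(p_\lambda)-V(p_\mu).\]
Consequently $p_\lambda$ decreases to some $p_\infty$ as $\lambda\to\infty$, and $V(p_\lambda-p_\infty)\to0$ by lower semicontinuity.

By Lemma \ref{basic}(ii), every $u\in\cY$ is the limit of the functions $u_{1/k}-u_k$, which are bounded and of finite mass. It therefore suffices to approximate $z=p-q$, where $p,q\in\cP$ and $|z|\le M$. Applying \eqref{comparison} with upper obstacle $+\infty$, we get
\[
p_{\lambda+M}\le q_\lambda,\qquad q_{\lambda+M}\le p_\lambda,\qquad|p_\lambda-q_\lambda|\le M .
\]
Hence $p_\infty=q_\infty$, and $\cD(p_\lambda-q_\lambda)\le2MV(p_\lambda-q_\lambda)\to0$. So $(p-p_\lambda)-(q-q_\lambda)\to z$ in $\cY$.
\end{proof}

We use the following classical construction twice. Fix a strictly positive, bounded, integrable Borel function $f_0$. Let $K$ be compact with $m(K)=0$, and let $B_k$ be its open $1/k$-neighbourhood. Put
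\[
s_k(x):=\bE_x\int_{\sigma_{B_k}}^\infty e^{-\alpha t}f_0(X_t)\,dt,\qquad
s(x):=\bE_x\int_{\sigma_K}^\infty e^{-\alpha t}f_0(X_t)\,dt .
\]
These functions are $\alpha$-excessive and bounded by $Gf_0$. By quasi-left continuity, $\sigma_{B_k}\uparrow\sigma_K$ almost surely from every $x\notin K$. Therefore
\begin{equation}\label{balayage}
s_k\downarrow s\quad m\text{-a.e.},\qquad s_k=Gf_0>0\quad\text{everywhere on }K .
\end{equation}

\begin{proposition}\label{necessary}
If $\cY$ is reflexive, then {\rm(H)} holds.
\end{proposition}

\begin{proof}
First, convergence in $\cY$ implies q.e.\ convergence along a subsequence. Indeed, suppose that $\cD(u^k)\le4^{-k}$. By \eqref{dominate}, $|\tilde u^k|\le2^{-k}+p^k$ q.e., where $p^k$ is $\alpha$-excessive and $\alpha\|p^k\|_1\le2^{-k}$. The $\alpha$-excessive function $\sum p^k$ is integrable, hence finite q.e.

Hitting times can be approximated by those of compact subsets \cite[I.10]{BG}. So it suffices to show that a thin compact set $K$ is $m$-polar. Thin sets have zero potential, which gives $m(K)=0$. In the construction above,
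\[\cD(s_k)\le2\|Gf_0\|_\infty V(Gf_0),\]
and $s_k\to s$ in $L^2$. By reflexivity, $s_k\to s$ weakly in $\cY$. By Mazur's theorem, convex combinations of the $s_k$ converge to $s$ in $\cY$, and we may assume that they converge q.e. It follows from \eqref{balayage} that $s=Gf_0$ q.e.\ on $K$. But $K$ is thin, so
\[
(Gf_0-s)(x)=\bE_x\int_0^{\sigma_K}e^{-\alpha t}f_0(X_t)\,dt>0\qquad\text{for every }x\in E .
\]
Thus $K$ is $m$-polar.
\end{proof}

For the converse we need two theorems of potential theory.
\begin{itemize}
\item \emph{Rost's theorem} \cite[\S5]{G}: an $\alpha$-excessive measure which is dominated by a $\sigma$-finite measure of the form $\nu G$ is itself of the form $\mu G$.
\item \emph{Doob's convergence theorem} \cite[II.3]{BG}: a decreasing limit of $\alpha$-excessive functions agrees with an $\alpha$-excessive function outside a semipolar set. By taking finite minima and increasing limits, the same follows for the lower limit of any sequence of $\alpha$-excessive functions.
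\end{itemize}

\begin{proposition}\label{sufficient}
Suppose that $P_t1=1$, $mP_t=m$, and that {\rm(H)} holds. Then $\hat\cY=\hat\cY_0$.
\end{proposition}

\begin{proof}
By Lemma \ref{dense} for the adjoint semigroup, it is enough to show that each $\varphi\in\hat\cP$ with $\varphi\le1$ lies in $\hat\cY_0$.

\emph{Step 1: a measure representing $\varphi$.} The measure $\varphi m$ is $\alpha$-excessive and dominated by $m=\alpha mG$. Hence $\varphi m=\mu G$ for a measure $\mu$, and $\mu(E)=\alpha\|\varphi\|_1<\infty$. Every $\alpha$-excessive function $p$ is an increasing limit of potentials $Gf$ with $f\ge0$. Therefore
\begin{equation}\label{mu}
\int p\,d\mu\le\alpha\int p\,dm .
\end{equation}
If $K$ is compact and $m$-polar, then $m(K)=0$ and $s=0$ a.e.\ in \eqref{balayage}. Applying \eqref{mu} to $s_k$ gives $\mu(K)=0$. So $\mu$ charges no $m$-polar set.

By \eqref{dominate} and \eqref{mu}, $\int(|\tilde u|-\lambda)^+d\mu\le\Pi_u(\lambda)$. Integration in $\lambda$ gives
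\begin{equation}\label{trace}
\int\tilde u^2\,d\mu\le\cD(u),\qquad u\in\cY .
\end{equation}
Thus $\ell(u):=\int\tilde u\,d\mu$ is a bounded linear functional on $\cY=(\hat\cY_0)^*$.

\emph{Step 2: $\ell$ is weak$^*$ sequentially continuous.} Let $u^k\to0$ weak$^*$. Then $(u^k)$ is bounded in $\cY$ and tends to $0$ weakly in $L^2$. We may assume that $\ell(u^k)\to c$, and we must show that $c=0$.

Fix $\lambda>0$. Lemma \ref{mass} and \eqref{mu} provide $\alpha$-excessive functions $p^k,q^k$, bounded in $L^1(m+\mu)$, such that
\begin{equation}\label{tube}
|\tilde u^k-(p^k-q^k)|\le\lambda\qquad\text{q.e.}
\end{equation}
Replace the triples $(u^k,p^k,q^k)$ by convex combinations, first by Mazur's theorem and then by the theorem of Koml\'os. We may then assume that $u^k\to0$ $m$-a.e., and that $p^k$ and $q^k$ converge $(m+\mu)$-a.e.\ to finite limits. The norm bounds, \eqref{tube} and the convergence $\ell(u^k)\to c$ are preserved.

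By Doob's theorem, $\liminf p^k$ and $\liminf q^k$ agree with $\alpha$-excessive functions $p$ and $q$ outside a semipolar set. By (H), this set is null for $m+\mu$. Hence $p^k\to p$ and $q^k\to q$ $(m+\mu)$-a.e. From \eqref{tube} we obtain $|p-q|\le\lambda$ $m$-a.e., hence q.e., hence $\mu$-a.e. Using \eqref{tube} again, we get $\limsup|\tilde u^k|\le2\lambda$ $\mu$-a.e. By \eqref{trace}, the $\tilde u^k$ are uniformly integrable for $\mu$. So $|c|\le2\lambda\mu(E)$, and $c=0$ because $\lambda$ is arbitrary.

\emph{Step 3.} The space $\hat\cY_0$ is separable by Lemma \ref{basic}(i). By the Krein--\v Smulian theorem, $\ell$ is therefore weak$^*$ continuous. That is, $\ell=\cE(\cdot,\psi)$ for some $\psi\in\hat\cY_0$. For $f\in L^1\cap L^\infty$,
\[
(f,\varphi)=\int Gf\,d\mu=\cE(Gf,\psi)=(f,\psi).
\]
Hence $\varphi=\psi\in\hat\cY_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm3}]
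Assume (i). Two Hunt processes in weak duality have the same $m$-polar sets, and the same semipolar sets up to $m$-polar sets \cite[\S6]{GS}. So $\hat X$ also satisfies (H). Since both processes are conservative, $m$ is invariant for both. Proposition \ref{sufficient}, applied to $X$ and to $\hat X$, gives (ii).

If (ii) holds, Theorem \ref{thm2} says that each of $\cY$ and $\hat\cY$ is the dual of the other under the same pairing $\cE$. This gives (iii). Finally, (iii) implies (i) by Proposition \ref{necessary}.
\end{proof}

\section{Proof of Theorem 1.4}\label{sec5}

\subsection{The inequalities}
Condition \eqref{angle} means that the complexified form has numerical range in $\Sigma:=\{\zeta\in\mathbb C:|\arg\zeta|\le\theta\}\cup\{0\}$. It implies
\begin{equation}\label{sector}
|\cE(u,u')|\le(1+\tan\theta)\,\cE(u,u)^{1/2}\cE(u',u')^{1/2}.
\end{equation}
A function $z\in L^2$ belongs to $\cF$ if $\sup_n(A_nz,z)<\infty$, and $(A_nz,z')\to\cE(z,z')$ for $z,z'\in\cF$ \cite[Theorem I.2.13]{MR}. Hence bounded functions $z,z'$ of finite mass belong to $\cF$, and
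\begin{equation}\label{triangular}
|\cE(z,z')|\le V(z)\|z'\|_\infty .
\end{equation}

Fix $\gamma\in(2\theta/\pi,1)$ with $\frac1r>\frac{1+\gamma}2$ and $\frac1{r'}<\frac{1-\gamma}2$. In this subsection, constants depend only on $\theta,\gamma,r,r'$. The next lemma uses a Phragm\'en--Lindel\"of argument from the theory of Volterra operators; compare \cite{GK}.

\begin{lemma}\label{atoms}
Let $I\subset\mathbb Z$ have $n$ elements and let $t>0$. If $|z_k|\le2^k$ and $V(z_k)\le2^{-k}t^2$ for $k\in I$, then $z:=\sum_{k\in I}z_k$ satisfies $\cE(z,z)\le Ct^2n^{1+\gamma}$. The same holds with $\hat V$ in place of $V$.
\end{lemma}

\begin{proof}
The matrix $(t^{-2}\cE(z_k,z_j))_{k,j\in I}$ has numerical range in $\Sigma$. By \eqref{triangular}, its entries with $j\le k$ are bounded by $2^{j-k}$, so they form a matrix of norm at most $2$. The other entries form a matrix $T$ with $T^n=0$, whose numerical range is within distance $2$ of $\Sigma$. It suffices to prove that $M:=\|T\|\le Cn^\gamma$.

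Choose $\theta'$ and $\beta$ with $\theta<\theta'<\beta\pi/2<\gamma\pi/2$, and let $\rho:=4/\sin(\theta'-\theta)$. Consider
\[
F(\zeta):=\zeta(\zeta-T)^{-1}=\sum_{j=0}^{n-1}\zeta^{-j}T^j,\qquad|\zeta|\ge\rho .
\]
On this set, $\log\|F\|\le L:=n\log(1+M)$. If also $|\arg\zeta|\ge\theta'$, then the distance from $\zeta$ to the numerical range of $T$ is at least $2|\zeta|/\rho$, so $\|F(\zeta)\|\le\rho$.

The function $\log\|F\|$ is subharmonic and bounded above. The maximum principle on $\{|\zeta|>\rho,\ |\arg\zeta|<\theta'\}$ gives
\[
\log\|F(\zeta)\|\le\log\rho+L\,\frac{\operatorname{Re}(\rho/\zeta)^{1/\beta}}{\cos(\theta'/\beta)}.
\]
Thus $\|F\|\le C$ on the whole circle $|\zeta|=\rho(1+L)^\beta$. Cauchy's estimate for the coefficient of $\zeta^{-1}$ yields $M\le C(1+n\log(1+M))^\beta$. Since $\beta<\gamma$, this implies $M\le Cn^\gamma$. For $\hat V$, apply the result to the adjoint form.
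\end{proof}

\begin{proof}[Proof of \eqref{compare}]
Put $a_k:=(2^k\Pi_u(2^k))^{1/2}$ for $k\in\mathbb Z$. Since $\Pi_u$ is monotone, $N_r(u)$ is comparable to $\|a\|_{\ell^r}$, and similarly for $r'$.

For the second inequality, we may assume that $0<b:=\|a\|_{\ell^r}<\infty$. By \eqref{flow}, the functions $z_k:=u_{2^k}-u_{2^{k+1}}$ satisfy $|z_k|\le2^k$ and $V(z_k)\le2^{1-k}a_k^2$. For $i\ge0$, at most $2^{(i+1)r}$ indices have $2^{-i-1}b<a_k\le2^{-i}b$. Apply Lemma \ref{atoms} to each of these groups. Every finite sum $z$ of distinct $z_k$ then satisfies
\[
\cE(z,z)^{1/2}\le Cb\sum_{i\ge0}2^{-i}2^{ir(1+\gamma)/2}\le Cb .
\]
The sums $u_{2^{-k}}-u_{2^k}$ are thus bounded in $\cF$. They converge to $u$ in $L^1+L^\infty$, because $\alpha\|u_{2^k}\|_1\le2^{-k}b^2$. By weak compactness, $u\in\cF$ and $\cE(u,u)^{1/2}\le Cb$.

For the first inequality, let $u\in\cF$ and $e:=\cE(u,u)^{1/2}$. Every $\varphi$ admissible in \eqref{dual} satisfies $\cE(\varphi,\varphi)\le\|\hat A\varphi\|_1$. So \eqref{sector} gives $\Pi_u(\lambda)\le Ce^2/\lambda<\infty$. Choose admissible $\varphi^k$ with
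\[
\cE(u,\varphi^k)-2^k\|\hat A\varphi^k\|_1\ge\tfrac12\Pi_u(2^k).
\]
Put $z_k:=2^k\varphi^k$ and $c_k:=\cE(u,z_k)^{1/2}$. Then $a_k^2\le2c_k^2$, $|z_k|\le2^k$ and $\hat V(z_k)\le2^{-k}c_k^2$. If $t<c_k\le2t$ on a set $I$ of $n$ indices, then Lemma \ref{atoms} and \eqref{sector} give
\[
nt^2\le\cE\Big(u,\sum_{k\in I}z_k\Big)\le Ce\,t\,n^{(1+\gamma)/2}.
\]
So $n\le(Ce/t)^{2/(1-\gamma)}$, and in particular $n=0$ if $t>Ce$. As $r'>2/(1-\gamma)$, summation over dyadic $t$ gives $\sum_kc_k^{r'}\le Ce^{r'}$.
\end{proof}

\subsection{Sharpness}
We first note that, for any process under the standing assumptions,
\begin{equation}\label{tail}
\Pi_{Gf}(\lambda)\le2\int_{\{|Gf|>\lambda\}}|f|\,dm,\qquad f\in L^1 .
\end{equation}
Indeed, $z:=(Gf-\lambda)^+$ satisfies $A_nz\le{\bf 1}_{\{Gf>\lambda\}}R_nf$ and $\int A_nz\,dm\ge0$. Hence $V(z)\le2\int_{\{Gf>\lambda\}}|f|\,dm$. Treat $(-Gf-\lambda)^+$ in the same way, and use the difference of the two functions in \eqref{def}.

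The following example is modelled on McIntosh's counterexample to the square root problem \cite{Mc} and on its connection with Ornstein--Uhlenbeck operators \cite{MN}. Constants now depend only on $\theta,\alpha,r$.

Let $\gamma:=2\theta/\pi\in(0,1)$ and write $(1-\zeta)^{-\gamma}=\sum_{j\ge0}b_j\zeta^j$. Then $b_0=1$ and $c(j+1)^{\gamma-1}\le b_j\le1$. Let $T$ be the lower triangular $d\times d$ matrix with $T_{jk}=b_{j-k}$ for $j\ge k$. Its numerical range lies in $\Sigma$, since it is a Toeplitz matrix whose symbol $(1-e^{it})^{-\gamma}$ takes values in $\Sigma$. Put
\[
S:=(\cot\theta)I+\tfrac12(T+T^{\top}),\qquad\Lambda:=\operatorname{diag}(4,4^2,\dots,4^d).
\]
Consider the diffusion $dX_t=-\Lambda X_t\,dt+(2S)^{1/2}dW_t$ on $\bR^d$, where $W$ is a Brownian motion. Its invariant law $m$ is the centred Gaussian measure with covariance $Q_{jk}=2S_{jk}/(4^j+4^k)$. On polynomials, which form a core, integration by parts gives
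\[
\cE(u,u')=\alpha(u,u')+\sum_{j,k}(\Lambda Q)_{jk}\int\partial_ju\,\partial_ku'\,dm .
\]
We have $\Lambda Q=T+(\cot\theta)I+B$, where $B$ is antisymmetric and $B_{jk}=b_{k-j}/(1+4^{k-j})$ for $j<k$. Since $\|B\|\le1$, the numerical range of $\Lambda Q$ lies in $\Sigma$. So \eqref{angle} holds for every $d$.

Let $u(x):=x_1+\dots+x_d$. Then
\[\cE(u,u)\ge\sum_{j,k}S_{jk}\ge c\,d^{1+\gamma}.\]
On the other hand, $Ax_k=(\alpha+4^k)x_k$, and $x_k$ has variance $(1+\cot\theta)4^{-k}$. Using its first and fifth absolute moments in \eqref{tail}, we obtain
\[\Pi_{x_k}(\lambda)\le C2^k\min\{1,(2^k\lambda)^{-4}\}.\]
For $j\in\mathbb Z$, the numbers $\lambda_k:=\frac162^{-j-|k-j|/2}$ have sum at most $2^{-j}$. Hence \eqref{subadd} gives
\[
2^{-j}\Pi_u(2^{-j})\le2^{-j}\sum_{k=1}^d\Pi_{x_k}(\lambda_k)\le C\sum_{k=1}^d2^{-|k-j|}.
\]
It follows that $N_r(u)\le Cd^{1/r}$. If $\frac1r<\frac{1+\gamma}2$, then $\cE(u,u)^{1/2}/N_r(u)\to\infty$ as $d\to\infty$. The disjoint union of these diffusions over $d\ge1$ is the required process. This completes the proof of Theorem \ref{thm4}.\qed

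\section{Examples}\label{sec6}

\subsection{Callable options with a constant penalty}
Let $u\in\cS$. Suppose that the holder of an option receives $\tilde u-\lambda$ on exercise and $\tilde u+\lambda$ on cancellation by the issuer, so that the penalty is $2\lambda$. By \eqref{flow}, the function $v$ constructed in the proof of Theorem \ref{thm1} is $u_\lambda$. So $u_\lambda$ is the price. If $X$ is symmetric and $u\in\cF$, then Theorem \ref{thm2} gives
\[
\int_0^\infty V(u_\lambda)\,d\lambda=\frac12\|A^{1/2}u\|_2^2 .
\]
Thus the Dirichlet form can be recovered from these prices and their masses.

\subsection{Capacities and potentials}
Let $B$ be open, and suppose that $e_B(x):=\bE_x[e^{-\alpha\sigma_B}]$ has finite mass. Define $\operatorname{Cap}(B):=V(e_B)$, which equals $\alpha\int e_B\,dm$ when $m$ is invariant. Take $g=1$ on $B$, $g=-\infty$ off $B$, and $h=+\infty$.

If $z=p-q\in[g,h]$ is decomposed as in Lemma \ref{mass}, then $p\ge1$ on $B$. Hence $p\ge e_B$ and $V(z)\ge V(e_B)$. By scaling, $v(g-\lambda,h)=(1-\lambda)^+e_B$. Theorem \ref{thm1} now gives
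\[
\operatorname{Cap}(B)=\cD(e_B)=\min\{\cD(u):u\ge1\text{ on }B\},
\]
and $e_B$ is the only minimizer. No symmetry or sector condition is involved.

On potentials, $\cD$ is comparable to the classical energy with universal constants:
\[
\tfrac14(f,Gf)\le\cD(Gf)\le4(f,Gf),\qquad0\le f\in L^1\cap L^\infty .
\]
The upper bound follows by integrating \eqref{tail}. The lower bound follows from the upper bound for $\hat G$ and from $(f,Gf)=\cE(Gf,\hat Gf)\le\cD(Gf)^{1/2}\hat\cD(\hat Gf)^{1/2}$.

\subsection{L\'evy processes and space-time processes}
Let $X$ be any L\'evy process on $\bR^d$, and let $m$ be Lebesgue measure. If $u$ is continuous with compact support, then $R_nu\in\cC$ and $R_nu\to u$ uniformly. So $\cS$ contains every continuous function vanishing at infinity, and Theorem \ref{thm1} applies to all ordered payoffs of this kind. Theorem \ref{thm3} applies as well, with $\hat X$ the process with opposite increments. Thus a L\'evy process satisfies (H) exactly when its space $\cY$ is reflexive. We do not decide here which L\'evy processes these are.

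Finally, let $(X,m)$ satisfy the standing assumptions. Then so does the space-time process on $\bR\times E$, with the measure $dt\otimes m$. Theorems \ref{thm1} and \ref{thm2} therefore cover payoffs that depend on time. If $m\ne0$, the set $\{0\}\times E$ is thin and not polar, so $\cY$ is not reflexive by Proposition \ref{necessary}. In this case the energy is not equivalent to any quadratic form.

\end{document}
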